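# Predicting collective behaviors: How fast the number of moments must grow

Claude

*Autonomous unpublished manuscript*

**Abstract.** A moment-based model replaces a large group of agents by the averages of $M$ kernel functions. In this work we study how fast $M$ must grow with the horizon $T$ if the moments are to predict the distribution of the agents to a fixed small accuracy, uniformly over initial distributions and group sizes. Both the kernels and the closure may be chosen freely. Without interactions, $O(T)$ moments suffice. We show that a smooth interacting system needs exponentially many if it has a cluster equilibrium of saddle type that satisfies explicit conditions. For several systems we prove matching upper bounds. For the Kuramoto model of identical agents on the sphere $S^d$ with unit coupling, the exponential growth rate of the least $M$ is exactly $2d/(d+2)$, whereas for polynomial (Fourier) kernels it is exactly $d$. The optimal rate is attained by combining polynomials with samples of a random field. For multistable scalar agents with a generic interaction, the rate tends to two thirds of the largest repulsion rate as the coupling tends to zero, although it vanishes at zero coupling.

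## I. Introduction

Groups of interacting agents serve as models of flocks, pedestrian crowds, oscillator networks and opinion formation. The dynamics is specified for each individual, for example by

$$\dot x_i=f(x_i)+\frac1N\sum_{j=1}^N g(x_i,x_j),\qquad i=1,\dots,N,\tag{1}$$

while the object of interest is the distribution $\mu=\frac1N\sum_i\delta_{x_i}$. When $N$ is large it is common to retain only the moments

$$m_k=\int\phi_k\,d\mu,\qquad k=1,\dots,M,$$

and to predict the future from these (see, e.g., [2]).

Zhang, Ringh, Hu and Karlsson [1] develop this approach for general kernel functions $\phi_k$. They obtain linear moment models when $g=0$ and quadratic ones otherwise. Their error bounds do not depend on $N$, but may grow exponentially in time, and they leave open how the kernels should be selected optimally. Behind this lies a more basic question. Is the loss of accuracy over time a defect of particular kernels and closures, or a limit of the approach itself?

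Existing results do not settle this. For a single dynamical system, finite Koopman models converge on fixed horizons [3]. Hauser and Hölz [4] bound the dimension of linear predictors of measure-preserving maps from below. Their bound is exponential in the horizon for the indicator functions of a partition, but only linear for general kernels. Width bounds in operator learning [5] concern classes of operators and the dependence on accuracy. For the Kuramoto model, the Watanabe–Strogatz reduction [6], [7] retains the whole initial distribution as a parameter, the Ott–Antonsen closure [8] applies to special distributions, and truncated moment systems are used numerically [9]. Finally, instabilities can restrict particle approximations to logarithmic times [10], but this gives no lower bound for kernels adapted to the dynamics.

In this work we study the least number of moments that determine the distribution up to time $T$, and its exponential growth rate $h$ in $T$. Without interactions $h=0$, even for chaotic agents. With interactions we obtain the following results.

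- Suppose that (1) has a cluster equilibrium at which an individual is repelled at rate $\lambda$ and the group is unstable at rate $\Lambda\ge\lambda$. Under the conditions of Assumption 2, the growth rate is at least $(1/\lambda+1/(2\Lambda))^{-1}$ (Theorem 6). This applies to the first example in [1].
- For agents on an interval, an upper bound of the same form holds with logarithmic norms in place of $\lambda$ and $\Lambda$ (Theorem 8). The bounds meet in the limit of weak generic coupling, and at every coupling strength for a standard bistable model (Corollaries 10 and 11).
- For the Kuramoto model of identical agents on $S^d$ we have $h=2d/(d+2)$, while polynomial kernels have rate $d$ (Theorem 9). Thus even on the circle, the usual Fourier order parameters are exponentially worse than the best kernels.

Two tools come from the theory of widths. Combining low-degree polynomials with random measurements goes back to Kashin [12], and random moments of distributions are studied in [14]. The projection argument in the lower bound is of the type introduced by Gluskin (see [13]). The main new step is to show that a perturbation invisible to the moments can be made visible by the nonlinear dynamics, with no loss in the exponent.

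The outline is as follows. Section II contains background material. Section III defines the growth rates and states the main results, and Section IV applies them to scalar agents. Section V concludes. The longer proofs are given in the appendix.

## II. Background

By $|\cdot|$ we denote the Euclidean norm, by $\|\nu\|$ the total variation of a signed measure, and by $W_1$ the Wasserstein-1 distance. The space $\mathcal P_n$ consists of the polynomials of degree at most $n$, restricted to the state space $K$. A *sink* of a vector field is a zero with Hurwitz Jacobian.

### A. The multi-agent system

**Assumption 1.** One of the following holds.

(a) $K\subset\mathbb R^d$ is compact and convex with nonempty interior, $f$ and $g$ are $C^\infty$, and $K$ is forward invariant under $f+g(\cdot,y)$ for every $y\in K$.

(b) (*Kuramoto model*) $K=S^d\subset\mathbb R^{d+1}$ with $d\ge1$, and on $K$ we have $f=0$ and $g(x,y)=y-\langle x,y\rangle x$.

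Let $D$ be the dimension of the ambient space. After a cutoff away from $K$, we may assume that $f$, $g$ and all their derivatives are bounded. A probability measure $\mu$ on $K$ evolves into $\mu_t=(\Phi_t)_\#\mu$, where $\Phi_t$ is the flow of

$$v_t(x)=f(x)+\int g(x,y)\,d\mu_t(y).$$

For $\mu=\frac1N\sum_i\delta_{x_i}$ this is (1). The evolution is well defined, and by [15],

$$W_1(\mu_t,\tilde\mu_t)\le e^{Ct}\,W_1(\mu,\tilde\mu).\tag{2}$$

### B. Two logarithmic norms

Let $F_N$ be the right-hand side of (1). We fix numbers $0<L_1\le L_2$ such that

$$\langle\xi,D_x(f(x)+g(x,y))\xi\rangle\le L_1|\xi|^2,\qquad \langle\boldsymbol\xi,DF_N(\mathbf x)\boldsymbol\xi\rangle\le L_2|\boldsymbol\xi|^2\tag{3}$$

for all $x,y\in K$, all $N$, all $\mathbf x\in K^N$, and all vectors $\xi,\boldsymbol\xi$ (tangent vectors in the case of the sphere). These numbers bound the logarithmic norms of one agent and of the whole group.

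**Lemma 1.** *For the Kuramoto model one may take $L_1=L_2=1$.*

*Proof.* The first form in (3) equals $-\langle x,y\rangle|\xi|^2$. For the second, let a bar denote the average over the agents, and put $s_i=\langle\bar x,x_i\rangle$ and $R=|\bar x|$. The claim is that $|\bar\xi|^2\le\overline{(1+s)|\xi|^2}$. This is clear if $R=1$. If $R<1$, then $|s_i|\le R$ gives $1/(1+s_i)\le(1-s_i)/(1-R^2)$. Since $\bar s=R^2$, we get $\overline{1/(1+s)}\le1$, and the Cauchy–Schwarz inequality proves the claim. ∎

### C. Two approximation results

**Lemma 2** (Jackson's theorem, see [16]). *Let $K_0\subset\mathbb R^D$ be compact and convex with nonempty interior. For every $j,n\ge1$, each $\psi\in C^j(K_0)$ is within $C(j,K_0)\,n^{-j}\|\psi\|_{C^j(K_0)}$ of a polynomial of degree at most $n$, uniformly on $K_0$.*

**Lemma 3** ($M^*$ bound, [17, Thm. 9.4.2]). *Let $\mathcal B$ be a bounded subset of a Euclidean space, and let $\Gamma$ be a matrix with $M$ independent standard Gaussian rows $\Gamma_k$. Then, with an absolute constant $C$,*

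$$\mathbb E\operatorname{diam}(\mathcal B\cap\ker\Gamma)\le CM^{-1/2}\;\mathbb E\sup_{b\in\mathcal B}\langle\Gamma_1,b\rangle .$$

## III. The number of moments needed for prediction

### A. Sufficient kernel functions

We call continuous kernels $\phi_1,\dots,\phi_M$ *$(\varepsilon,T)$-sufficient* if any two probability measures $\mu,\tilde\mu$ on $K$ with the same moments satisfy

$$W_1(\mu_t,\tilde\mu_t)\le\varepsilon\quad\text{for all }t\in[0,T].$$

Let $M(\varepsilon,T)\ge1$ be the least number of sufficient kernels. The next proposition shows that this number describes the smallest possible moment model.

**Proposition 4.** *(i) Suppose that a model predicts the distribution on $[0,T]$ from the initial moments, with error at most $\varepsilon/2$ for every initial distribution. Then its kernels are $(\varepsilon,T)$-sufficient. If the prediction is a continuous function of the moments, it is enough to assume the error bound for the systems (1) with arbitrary $N$.*

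*(ii) Given $M$ sufficient kernels, a system of at most $M+1$ weighted agents, initialized from the moments alone, has error at most $\varepsilon$.*

*Proof.* (i) Measures with equal moments receive the same prediction. The second claim follows from (2) and the density of empirical measures. (ii) By Carathéodory's theorem, some measure with at most $M+1$ atoms has the given moments. Let this measure evolve. ∎

Define the growth rates

$$\underline h=\lim_{\varepsilon\to0}\liminf_{T\to\infty}\frac{\log M(\varepsilon,T)}T,\qquad \overline h=\lim_{\varepsilon\to0}\limsup_{T\to\infty}\frac{\log M(\varepsilon,T)}T,$$

and write $h$ when they agree. The rates $\underline h_{\rm pol}$, $\overline h_{\rm pol}$ and $h_{\rm pol}$ are defined in the same way from the dimension of the smallest sufficient space $\mathcal P_n$.

### B. Systems without interactions

The familiar use of delay observables (cf. [4]) gives the following bound.

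**Proposition 5.** *If $g=0$, then $M(\varepsilon,T)\le C_\varepsilon(1+T)$.*

*Proof.* Let $\{\psi_j\}$ be a finite $\varepsilon/4$-net of the 1-Lipschitz functions on $K$ that vanish at a given point. Let $\{t_i\}$ be a grid in $[0,T]$ such that no agent moves more than $\varepsilon/4$ in one step. The flow does not depend on $\mu$, so the kernels $\psi_j\circ\Phi_{t_i}$ are sufficient. ∎

Sensitive dependence on initial conditions therefore does not by itself force exponentially many moments.

### C. A lower bound for systems with interactions

Let Assumption 1(a) hold. Clusters at $X=(x_1,\dots,x_p)$, with weights $b_l\ge0$ that sum to one, evolve according to

$$\dot x_l=f(x_l)+\sum_j b_j\,g(x_l,x_j).\tag{4}$$

Zero weights are allowed. Let $X^*$ be an equilibrium of (4) with all $x_l^*$ in the interior of $K$, and let $J$ be its Jacobian. A single agent then moves in the field

$$v^*(x)=f(x)+\sum_jb_j\,g(x,x_j^*),$$

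which vanishes at $z^*:=x_1^*$. Put $A=Dv^*(z^*)$.

**Assumption 2.** There is an equilibrium as above with the following properties.

(a) $J$ has a simple eigenvalue $\Lambda>0$, with left eigenvector $P$. Its other eigenvalues have negative real parts.

(b) $A$ has a simple eigenvalue $\lambda\in(0,\Lambda]$, with unit eigenvector $\mathbf e$. Its other eigenvalues have negative real parts. Both branches of the unstable manifold of $z^*$ converge to sinks of $v^*$.

(c) Let $W$ be the smooth parametrization of this manifold by the line $\mathbb R\mathbf e$ for which $W(\xi)=z^*+\xi+O(|\xi|^2)$ and $t\mapsto W(e^{\lambda t}\xi)$ is an orbit of $v^*$. Put

$$H(x)=P\big(g(x_l^*,x)\big)_{l=1}^p,\quad r(u)=H(W(u\mathbf e)),\quad \Psi(u)=\int_0^\infty e^{-\Lambda s}r(e^{\lambda s}u)\,ds.\tag{5}$$

Then $\Psi$ is not $C^\infty$ on $\mathbb R$.

The parametrization exists because a smooth scalar field can be smoothly linearized at a simple zero. Up to a constant, $\Psi(u)$ measures how strongly a small mass placed at $W(u\mathbf e)$ excites the unstable mode of the group.

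**Theorem 6.** *Under Assumptions 1(a) and 2,*

$$\underline h\ge\Big(\frac1\lambda+\frac1{2\Lambda}\Big)^{-1},\qquad \underline h_{\rm pol}\ge d\lambda .$$

*Proof.* See Appendix B. ∎

The exponent has the following interpretation. Consider $2M$ sites along the unstable direction. Any $M$ moments miss some perturbation that has a fraction of about $M^{-1/2}$ of its mass at one site. Because of the interaction, the rest of the group can move the repelling point to that site. The flow magnifies the site in time $(\log M)/\lambda$, and the group then amplifies the resulting signal in time $(\log M)/(2\Lambda)$.

Condition (c) often reduces to one scalar inequality.

**Lemma 7.** *If $\Lambda=\lambda$ and $r'(0)\ne0$, then $\Psi$ is not $C^\infty$.*

*Proof.* By (5), $\lambda u\Psi'=\Lambda\Psi-r$ for $u\ne0$. If $\Psi$ were smooth, differentiation would give $\lambda u\Psi''=-r'$, and hence $r'(0)=0$. ∎

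A typical case is a stable formation of clusters whose field $v^*$ has a saddle $z^*$ between two sinks. We add $z^*$ as a cluster of weight zero. Then $J$ is block triangular and $\Lambda=\lambda$.

### D. Upper bounds and the choice of kernels

**Theorem 8.** *Under Assumption 1 we have $\overline h\le\overline h_{\rm pol}\le dL_1$. If $K$ is an interval, or if the system is the Kuramoto model, then*

$$\overline h\le\Big(\frac1{dL_1}+\frac1{2L_2}\Big)^{-1}.\tag{6}$$

*Proof.* See Appendix C. ∎

The kernels that give (6) are a basis of $\mathcal P_n$ together with $n^d$ independent samples of the random field

$$\phi(x)=\sum_{\omega\in\mathbb Z^D,\ |\omega|_\infty\le R}\frac{\alpha_\omega\cos\langle\omega,x\rangle+\beta_\omega\sin\langle\omega,x\rangle}{(1+|\omega|)^{D/2}},\tag{7}$$

where $\alpha_\omega,\beta_\omega$ are independent standard Gaussians. The polynomials keep the early errors very small, and the random kernels control the late ones.

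**Remark 1.** Consider noninteracting followers on an interval, driven by leaders as in [1]. The flow is monotone and does not depend on $\mu$. Lemma 17 below, with $\log R=O(T)$, then shows that $O(T^3)$ kernels (7) are sufficient for all leader trajectories simultaneously. For scalar agents the exponential growth is thus due to feedback through the distribution.

### E. The Kuramoto model

**Theorem 9.** *For the Kuramoto model on $S^d$,*

$$h=\frac{2d}{d+2},\qquad h_{\rm pol}=d.$$

*Proof.* The upper bounds follow from Lemma 1 and Theorem 8. The lower bounds are proved in Appendix B. ∎

The optimal rate stays below $2$ in every dimension. The rates are unchanged if only the order parameter $\int x\,d\mu_t$ has to be predicted; see Remark 2.

## IV. Applications to scalar agents

### A. Weak interactions

**Corollary 10.** *Let $K$ be an interval and let $f,g$ be smooth. Suppose that $f$ points strictly inward at the endpoints and has only simple zeros. Let $z_0$ maximize $f'$ among the zeros, and assume that $\lambda_0=f'(z_0)>0$ and $\partial_yg(z_0,z_0)\ne0$. Then, for the system with interaction $\kappa g$, both $\underline h$ and $\overline h$ tend to $\frac23\lambda_0$ as $\kappa\to0$, $\kappa\neq0$.*

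*Proof.* Let $y_0$ be a sink of $f$ and take $b=(0,1)$. For small $\kappa$, (4) has an equilibrium near $(z_0,y_0)$. Its Jacobian is triangular, with $\Lambda=\lambda=\lambda_0+O(\kappa)$ and $P=(1,O(\kappa))$. The zeros of $v^*$ adjacent to $z^*$ are sinks, and $r'(0)=\kappa\,\partial_yg(z_0,z_0)+O(\kappa^2)\ne0$. Theorem 6 and Lemma 7 give $\underline h\ge\frac23\lambda$.

For the upper bound, note that $\overline h$ is invariant under smooth changes of coordinate. Use a coordinate with derivative $\exp(-R\int^xf)$. The transformed field has derivative $f'-Rf^2$, which for any $\vartheta>0$ is at most $\lambda_0+\vartheta$ once $R$ is large. Hence (6) applies with $L_1=L_2=\lambda_0+\vartheta+C_\vartheta|\kappa|$. ∎

### B. Bistable agents with linear coupling

Consider the noiseless form of the Desai–Zwanzig model [19],

$$\dot x_i=x_i-x_i^3+\frac\kappa N\sum_j(x_j-x_i),\tag{8}$$

on $K=[-R,R]$ with $R^2>1+2|\kappa|$.

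**Corollary 11.** *For the system (8),*

$$h=\begin{cases}\dfrac{2(1-\kappa)}3,&\kappa<0,\\[2mm] \dfrac{2(1-\kappa)}{3-\kappa},&0<\kappa<1,\\[2mm] 0,&\kappa=0\ \text{ or }\ \kappa\ge1.\end{cases}$$

*In the first two cases $h_{\rm pol}=1-\kappa$.*

*Proof.* We have $DF_N=\operatorname{diag}(1-3x_i^2)-\kappa(I-\mathbf 1\mathbf 1^T/N)$. Thus we may take $L_2=\max(1,1-\kappa)$. We take $L_1=1-\kappa$ if $\kappa<1$, and $L_1$ arbitrarily small otherwise. Theorem 8 and Proposition 5 give all the upper bounds.

For the lower bounds put $\lambda=1-\kappa$. In both cases below, $z^*=0$, $v^*(x)=\lambda x-x^3$ and $W(u)=u(1+u^2/\lambda)^{-1/2}$.

If $\kappa<0$, take $X^*=(0,\sqrt\lambda,-\sqrt\lambda)$ and $b=(0,\frac12,\frac12)$. The eigenvalues of $J$ are $\lambda$, $-2\lambda$ and $\kappa-2\lambda$, and $P=(1,c,c)$ with $2c=\kappa/(3\lambda-\kappa)$. Hence $r'(0)=3\kappa\lambda/(3\lambda-\kappa)\ne0$, and Lemma 7 applies.

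If $0<\kappa<1$, take a single cluster at $0$, so that $\Lambda=1$ and $r=\kappa W$. Then $\Psi(u)=uG(u^2)$, where

$$G(y)=\kappa\int_0^\infty e^{(\lambda-1)s}\big(1+e^{2\lambda s}y/\lambda\big)^{-1/2}ds .$$

The operator $u^{-1}\partial_u$ preserves smooth even functions. So if $\Psi$ were smooth, every derivative of $G$ would be bounded on $(0,1]$. However, monotone convergence gives $|G^{(j)}(y)|\to\infty$ as $y\downarrow0$ whenever $(2j+1)\lambda\ge1$.

Theorem 6 therefore applies in both cases. ∎

### C. The first example of Zhang et al.

In [1], $K=[-2,2]$, $f(x)=-x$ and $g(x,y)=2(x-y)e^{-0.6(x-y)^2}$. Let $\theta=\frac12\log2$ and $c=\sqrt{\theta/1.2}$. Then $X^*=(0,c,-c)$ is an equilibrium for $b=(0,\frac12,\frac12)$. The eigenvalues of $J$ are $-1$, $-2\log2$ and

$$\lambda=2^{3/4}(1-\theta)-1\approx0.099 .$$

Moreover, $P=(1,-\frac12,-\frac12)$ and $r'(0)=\lambda-1\ne0$. To locate the other zeros of $v^*$, write

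$$\frac{v^*(ct)}{ct}=-1+2e^{-\theta(1+t^2)/2}\sum_{j\ge0}a_jt^{2j},\qquad a_j=\frac{\theta^{2j}}{(2j)!}\Big(1-\frac\theta{2j+1}\Big).$$

Since $2(j+1)a_{j+1}/a_j\le\theta^2/(1-\theta)<\theta$, this function has negative derivative for $t>0$. Hence $\pm c$ are the only other zeros, and they are sinks. Theorem 6 gives $\underline h\ge\frac23\lambda>0$. The good long-time accuracy observed in [1] for one initial distribution therefore cannot hold for all initial distributions and horizons with a subexponential number of moments.

## V. Conclusions and future directions

Under Assumption 2, and for the Kuramoto model, a model with $M$ moments can guarantee a small error only over a horizon of order $\log M$, whatever the kernels and the closure. The choice of kernels still changes the exponent, and in Theorem 9 and Corollary 11 the kernels of Section III-D attain the best one.

These are worst-case statements. The distributions in the lower bound contain atoms and are finely tuned, and a fixed regular distribution can be much easier (cf. [11]). Three questions remain open. The first is a formula for $h$ for general systems, where our bounds need not agree. The second is whether the optimal rate, attained here by the model of Proposition 4(ii), is also attained by a quadratic closure. The third is the number of moments needed for typical initial distributions.

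## Appendix

### A. Growth of derivatives

By the *propagator* along a trajectory we mean the solution operator of its variational equation.

**Lemma 12.** *Let $\Phi_t$ be the flow of a field whose spatial derivatives of each order are bounded uniformly in time. Suppose that along the trajectory of $x$, the propagator from $s$ to $t\ge s$ has norm at most $C_0e^{\theta(t)-\theta(s)}$, where $\theta$ is nondecreasing and $\theta(0)=0$. Then $\|D^j\Phi_t(x)\|\le C_j(1+t)^{j-1}e^{j\theta(t)}$ for $j\ge1$.*

*Proof.* For $j\ge2$, $D^j\Phi_t(x)$ solves the variational equation with zero initial value and a source term. The source is a sum of products of at least two lower derivatives, of total order $j$. By induction it is $O((1+s)^{j-2}e^{j\theta(s)})$ at time $s$. Now apply variation of constants. ∎

### B. Proof of Theorem 6 and of the lower bounds in Theorem 9

We treat both cases together, using the following objects.

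- A subspace $E$ of dimension $k$ on which $A=\lambda I$. The matrix $A$ is Hurwitz on an invariant complement.
- A parametrization $W:E\to K$ of the unstable manifold of $z^*$, as in Assumption 2(c). For $\xi\ne0$, the orbit $W(e^{\lambda t}\xi)$ converges to a sink.
- A linear map $P$ of rank $k$ with $PJ=\Lambda P$. On $\ker P$, the matrix $J$ has no eigenvalue with positive real part.

Under Assumption 2 these objects are given, with $k=1$.

For the Kuramoto model we extend $f$ off the sphere by $f(x)=2(1-|x|^2)x$. Take any $z^*\in S^d$, and let $X^*=(z^*,-z^*)$ and $b=(0,1)$. Let $E$ be the tangent space at $z^*$, with orthogonal projection $\Pi$, and fix a unit vector $\mathbf e\in E$. Then $-z^*$ is a sink of $v^*$, and

$$A=\Pi-2(I-\Pi),\qquad J=\begin{pmatrix}A&\Pi\\0&-6(I-\Pi)\end{pmatrix},\qquad P=(\Pi\ \ \Pi),$$

$$W(\xi)=\frac{(1-|\xi|^2/4)z^*+\xi}{1+|\xi|^2/4}.$$

Thus $k=d$ and $\lambda=\Lambda=1$. The function $H$ in (5) is $2\Pi x$. Hence $H(W(u\mathbf e'))=r(u)\mathbf e'$ for every unit vector $\mathbf e'\in E$, where $r(u)=2u/(1+u^2/4)$. By Lemma 7, the corresponding $\Psi$ is not smooth.

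In both cases it remains to prove

$$\underline h\ge\Big(\frac1{k\lambda}+\frac1{2\Lambda}\Big)^{-1},\qquad\underline h_{\rm pol}\ge d\lambda.\tag{9}$$

We start with the building block of the perturbations.

**Lemma 13.** *For every integer $q>\Lambda/\lambda$ there is a finitely supported signed measure $\sigma$ on $\mathbb R$ with $\|\sigma\|=1$ that annihilates all polynomials of degree less than $q$ and satisfies*

$$\mathcal I:=\int_{-\infty}^\infty e^{-\Lambda s}\int r(e^{\lambda s}u)\,d\sigma(u)\,ds\ne0 .$$

*Proof.* Let $r_q$ be $r$ minus its Taylor polynomial of degree $q-1$ at $0$, and put $\Psi_-(u)=\int_{-\infty}^0e^{-\Lambda s}r_q(e^{\lambda s}u)\,ds$. Every $u$-derivative of the integrand is $O(e^{(q\lambda-\Lambda)s})$, locally uniformly in $u$, so $\Psi_-$ is smooth. For every $\sigma$ annihilating these polynomials, $\mathcal I=\int(\Psi+\Psi_-)\,d\sigma$. If this always vanished, all divided differences of $\Psi+\Psi_-$ of order $q$ would vanish. Then $\Psi+\Psi_-$ would be a polynomial, and $\Psi$ would be smooth. ∎

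Fix $\gamma,\delta$ with $0<2\delta<\gamma$ and $\gamma+\delta<\lambda$. Fix an integer $q\ge4\Lambda/\delta$ and the corresponding $\sigma$. We work along a sequence of pairs $(a,T)$ such that

$$a\downarrow0,\qquad T\to\infty,\qquad \eta:=e^{-\delta T}\le a^2 .$$

All symbols $o(\cdot)$ refer to this sequence and are uniform in $t\in[0,T]$. Put $\ell=e^{-(\gamma+\delta)T}$, and define weights $b^a_l=(1-pa)b_l+a\ge a$.

Next we define a map $\chi$ from a neighborhood of $0\in E$ into $K$. For the Kuramoto model it is the exponential map at $z^*$. Under Assumption 2, let $X^a=X^*+o(1)$ be the equilibrium of (4) with weights $b^a$, which exists since $J$ is invertible. Let $JV=\Lambda V$ with $PV=1$. As $\Psi$ is not constant, we can fix $u_\pm$ with $\Psi(u_-)<\Psi(u_+)$. Set

$$H_0=\sum_jb_jH(x_j^*),\qquad\beta_0=\frac{H_0}\Lambda-\frac{\Psi(u_+)+\Psi(u_-)}2,\qquad\chi(c)=x_1^a+\eta\beta_0V_1+c .$$

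A *pattern* consists of

- sites $c_j\in E$ with $|c_j|\le\eta^2$ and mutual distances at least $e^{-\gamma T}$,
- real coefficients $w_j$ with $\sum_j|w_j|\le\eta$,
- a marked index $i$.

Its perturbation is $\nu=\sum_jw_j\sigma_j$, where $\sigma_j$ is the image of $\sigma$ under $u\mapsto\chi(c_j+\ell u\mathbf e)$. The measure $\nu$ has total mass zero, and we denote its positive part by $\nu_+$. The next lemma places the repelling point at the marked site.

**Lemma 14.** *For any sequence of patterns there are, for large $T$, probability measures*

$$\mu=(1-\eta)\sum_lb_l^a\delta_{x_l}+\eta\rho$$

*with the following properties.*

*(i) $x_1=\chi(c_i)$, and $X(t):=(\Phi_t(x_l))_l=X^*+o(1)$ on $[0,T]$.*

*(ii) $\rho\ge\nu_+$ is a finitely supported probability measure. Each of its atoms is within $o(1)$ of $z^*$ or is one of two fixed points of $W(E)$.*

*Proof.* For the Kuramoto model take $x_2=-x_1$ and let $Ox=2\langle x,x_1\rangle x_1-x$. Put $\rho=\nu_++O_\#\nu_++(1-2\|\nu_+\|)\delta_{x_1}$. Then $\mu$, and hence $\mu_t$, is invariant under $O$. The mean of $\mu_t$ is therefore parallel to $x_1$, and both clusters are at rest.

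Under Assumption 2 we use a shooting argument of Ważewski type (see [20]). Let $X(0)=X^a+\eta\beta_0V+(c_i,0,\dots,0)$ and, for $\theta\in[0,1]$,

$$\rho=\nu_++(1-\|\nu_+\|)\big(\theta\,\delta_{W(u_+\mathbf e)}+(1-\theta)\,\delta_{W(u_-\mathbf e)}\big).$$

The vector $Y=(X-X^a)/\eta$ starts at $\beta_0V+o(1)$. As long as it stays in a fixed bounded set,

$$\dot Y=JY+\Big(\int g(x_l^*,\Phi_t(y))\,d\rho(y)-\sum_jb_jg(x_l^*,x_j^*)\Big)_l+o(1),$$

and the forcing is bounded by a constant. Give $\ker P$ a norm in which $J$ is strictly dissipative, and consider the box $|PY|\le R_1$, $|Y-VPY|\le R_1$ for a large fixed $R_1$. For large $T$, a solution can leave the box only through a face $PY=\pm R_1$, and it does so transversally.

Until it leaves, $v_t=v^*+o(1)$. Hence for $\theta=1$ and $\theta=0$, respectively, $PY(t)$ converges on bounded time intervals before the exit to

$$e^{\Lambda t}\Big(\beta_0+\int_0^te^{-\Lambda s}\big(r(e^{\lambda s}u_\pm)-H_0\big)\,ds\Big).$$

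As $t\to\infty$ the bracket tends to $\pm\frac12(\Psi(u_+)-\Psi(u_-))$. The limit function thus tends to $\pm\infty$, and by transversality it never meets the opposite face. So for large $T$, the value $\theta=1$ gives an exit through the upper face and $\theta=0$ through the lower one. The two sets of $\theta$ giving these exits are open and disjoint. Since $[0,1]$ is connected, some $\theta$ gives no exit. ∎

By (ii), $\tilde\rho=\rho-\nu$ and $\tilde\mu=\mu-\eta\nu$ are probability measures. Tildes will denote the objects associated with $\tilde\mu$. The next lemma is the core of the proof.

**Lemma 15.** *Let $\mu$ be as in Lemma 14. Suppose that $|w_i|\ge e^{-\alpha T}$ for a fixed $\alpha$ with*

$$\alpha+\delta<\Lambda\Big(1-\frac{\gamma+\delta}\lambda\Big).\tag{10}$$

*Then $\sup_{t\le T}W_1(\mu_t,\tilde\mu_t)$ is not $o(a)$.*

*Proof.* Assume that it is $o(a)$. We may pass to subsequences freely.

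*Step 1: Both groups stay near the equilibrium.* The distance to the set $\{x_1(t),\dots,x_p(t)\}$ is a 1-Lipschitz function, and its $\mu_t$-integral is $O(\eta)=o(a)$. So its $\tilde\mu_t$-integral is also $o(a)$. Each cluster $\tilde x_l(t)$ has mass at least $a/2$, and is therefore within $o(1)$ of the finite set $\{x_j^*\}$. Since $\tilde X(0)=X(0)$, continuity gives $\tilde X(t)=X^*+o(1)$. Consequently $v_t$ and $\tilde v_t$ tend to $v^*$ in every $C^j$ norm.

*Step 2: Trajectories starting near the saddle.* Choose an inner product on $\mathbb R^D$, Euclidean on $E$, such that the stable subspace of $A$ is orthogonal to $E$ and $A$ is dissipative on it. Let $\vartheta>0$ be small, and consider $\dot\xi=(A+B(t))\xi$ with $\|B(t)\|\le\vartheta$. Then $|\xi|$ grows at rate at most $\lambda+\vartheta$. Moreover, a cone of aperture $C\vartheta$ around $E$ is invariant, and inside it $|\xi|$ grows at rate $\lambda+O(\vartheta)$. Let $U$ be a small ball around $z^*$ on which $\|Dv^*-A\|\le\vartheta/2$.

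Let $\hat v_t$ be any fixed convex combination of $v_t$ and $\tilde v_t$, and consider a trajectory of $\hat v_t$ that starts within $o(1)$ of $z^*$. Let $t_1$ be its first exit time from $U$, with $t_1=T$ if there is none. Then $t_1\to\infty$. Any limit of exit points therefore has a backward $v^*$-orbit contained in $\overline U$. By the unstable manifold theorem, the points of $\partial U$ with this property form a compact subset of $W(E)\setminus\{z^*\}$, and so they lie in the basins of the sinks.

It follows that, a bounded time after $t_1$, the trajectory enters a trapping neighborhood of a sink, where $\hat v_t$ is contracting in a fixed norm. Its propagator from $s$ to $t$ thus has norm at most

$$C_\vartheta\exp\big((\lambda+\vartheta)(\min(t,t_1)-\min(s,t_1))\big).\tag{11}$$

The same bound holds, with $t_1=0$, for a fixed starting point in $W(E)\setminus\{z^*\}$.

*Step 3: The unmarked sites are negligible.* Let $\operatorname{supp}\sigma\subset[-R,R]$, and take $x=\chi(c_j+\ell u\mathbf e)$ with $j\ne i$ and $|u|\le R$. The vector $\Phi_t(x)-x_1(t)$ starts in the cone with length at least $ce^{-\gamma T}$. Until time $t_1$ it solves an equation of the type in Step 2, so $t_1\le\gamma T/(\lambda-C\vartheta)+O(1)$. Since $\vartheta$ is arbitrary, (11) and Lemma 12 give $\|D^n\Phi_t(x)\|\le e^{n\gamma T+o(T)}$ for $1\le n\le q$. By Taylor's formula and the vanishing moments of $\sigma$,

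$$\Big|\int\psi\circ\Phi_t\,d\sigma_j\Big|\le\ell^qe^{q\gamma T+o(T)}\le e^{-4\Lambda T+o(T)},$$

uniformly for $\psi$ in bounded subsets of $C^q$. As $\alpha<\Lambda$, for large $T$ we get

$$\frac1{|w_i|}\sum_{j\ne i}\Big|w_j\int\psi\circ\Phi_t\,d\sigma_j\Big|\le e^{-2\Lambda T}.\tag{12}$$

*Step 4: The marked site is magnified.* Put $\Xi(t,u)=\Phi_t(\chi(c_i+\ell u\mathbf e))$, $\xi_n=\partial_u^n\Xi$ and $\tau(t)=\xi_1(t,0)$. Since $\Xi(t,0)=x_1(t)$, we have $\dot\tau=(A+o(1))\tau$. Thus $|\tau|$ grows at rate $\lambda+o(1)$, and the direction of $\tau$ stays within $o(1)$ of $E$. Define $s_0$ by $|\tau(s_0)|=1$. Then

$$s_0=\frac{\gamma+\delta}\lambda\,T+o(T).\tag{13}$$

Along a subsequence, $\tau(s_0)$ tends to a unit vector $\mathbf e'\in E$. If $k=1$, then $\mathbf e'=\mathbf e$ by continuity.

We claim that

$$|\xi_n(t,u)|\le C_n|\tau(t)|^n\qquad\text{for }n\ge1,\ t\le s_0,\ |u|\le R.\tag{14}$$

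Fix a small $\vartheta$. As long as the arc $\Xi(t,[-R,R])$ has remained in $U$, the length $|\xi_1|$ grows at rate at least $\frac34\lambda$, and propagators grow at rate at most $\frac54\lambda$. For $n\ge2$, $\xi_n$ solves the variational equation with initial value $O(\ell^n)$ and, by induction, with source $O(|\xi_1|^n)$. Since $\frac34n>\frac54$, variation of constants gives $|\xi_n|\le C_n|\xi_1|^n$.

In particular, $1/|\xi_1|$ is $C_2$-Lipschitz in $u$. Hence $|\xi_1|\le2|\tau|$ if $2C_2R|\tau|\le1$, and the arc then lies within $2R|\tau|$ of $x_1(t)$. By continuity, these estimates persist until $|\tau|$ reaches a small fixed constant. The remaining time to $s_0$ is bounded, which proves (14).

Let $S(t)=\min(1,e^{2\Lambda(t-s_0)})$. Since $q\lambda>4\Lambda$, we have $|\tau(t)|^q\le S(t)$ for $t\le s_0$. We use (14) and Taylor's formula before $s_0$, and $\|\sigma\|=1$ afterwards. Together with (12) this gives

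$$\Big|\frac1{w_i}\int\psi\circ\Phi_t\,d\nu\Big|\le CS(t),\qquad t\le T,\tag{15}$$

again for $\psi$ in bounded subsets of $C^q$.

Next, $\tau(s_0+s)\to e^{\lambda s}\mathbf e'$ for each $s$. By (14), every subsequential limit of $s\mapsto\Xi(s_0+s,u)$ is an orbit of $v^*$ of the form $z^*+e^{\lambda s}u\mathbf e'+O(e^{2\lambda s})$ as $s\to-\infty$. It lies on the unstable manifold and must equal $W(e^{\lambda s}u\mathbf e')$. Define

$$G(t)=\frac1{w_i}\Big(\int g(x_l(t),\Phi_t(y))\,d\nu(y)\Big)_l .$$

Then $|G|\le CS$, and for every $s\in\mathbb R$,

$$PG(s_0+s)\to\Theta(s):=\int H(W(e^{\lambda s}u\mathbf e'))\,d\sigma(u).\tag{16}$$

The function $\Theta$ is bounded, and $\big|\int_{\mathbb R}e^{-\Lambda s}\Theta(s)\,ds\big|=|\mathcal I|>0$.

*Step 5: The equation for the difference.* Put

$$\Delta=\frac{X-\tilde X}{\eta w_i},\qquad\zeta(t)=\max_{y\in\operatorname{supp}\tilde\rho}\frac{|\Phi_t(y)-\tilde\Phi_t(y)|}{\eta|w_i|}.$$

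Subtracting the equations of the clusters and using $\rho=\tilde\rho+\nu$, we obtain

$$\dot\Delta=(J+o(1))\Delta+G(t)+O(\eta\zeta),\qquad\Delta(0)=0 .$$

Likewise, (15) gives $\sup_x|v_t-\tilde v_t|\le C\eta|w_i|(|\Delta|+S+\eta\zeta)$. Interpolating between $v_t$ and $\tilde v_t$, and using (11) and $\lambda\le\Lambda$, we get

$$\zeta(t)\le e^{o(T)}\int_0^te^{\Lambda(t-s)}\big(|\Delta|+S+\eta\zeta\big)\,ds .$$

Since $\eta Te^{o(T)}\to0$, Grönwall's inequality removes $\eta\zeta$ from the right-hand side. Let $\Lambda'=\Lambda-\delta/2>0$ and

$$\omega(t)=e^{-\delta T/4}\int_0^te^{\Lambda'(t-s)}(|\Delta|+S)\,ds .$$

Then $\eta\zeta\le e^{-\delta T/4+o(T)}\omega=o(1)\,\omega$.

Give $\ker P$ a norm in which $J$ has logarithmic norm at most $\Lambda'$. Let $\pi=P\Delta$, and let $y$ be $\omega$ plus the norm of the spectral projection of $\Delta$ onto $\ker P$. Then $\pi(0)=0$, $y(0)=0$ and, almost everywhere,

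$$\dot\pi=\Lambda\pi+PG+o(1)(|\pi|+y),\qquad \dot y\le\Lambda'y+CS+o(1)(|\pi|+y).\tag{17}$$

*Step 6: Amplification.* By (17), $|\pi|+y$ grows at rate at most $\frac32\Lambda$ with source $CS$. Hence $|\pi|+y\le Ce^{2\Lambda(t-s_0)}$. Variation of constants, (16) and dominated convergence now give, for each fixed $s\ge0$,

$$\pi(s_0+s)\to e^{\Lambda s}\int_{-\infty}^se^{-\Lambda s'}\Theta(s')\,ds',\qquad\limsup y(s_0+s)\le Ce^{\Lambda's},$$

with $C$ independent of $s$. So the function $Z=|\pi|-y$ satisfies

$$\liminf Z(s_0+s)\ge|\mathcal I|e^{\Lambda s}-Ce^{\Lambda's}.$$

Since $\Lambda'<\Lambda$ and $S\le1$, (17) also gives $\dot Z\ge(\Lambda-o(1))Z-C_1$. Fix $s$ so large that eventually $Z(s_0+s)\ge1+2C_1/\Lambda$. Then $Z(T)\ge e^{\Lambda(T-s_0)-o(T)}$, and therefore

$$|X(T)-\tilde X(T)|\ge\eta|w_i|\,e^{\Lambda(T-s_0)-o(T)}.$$

By (10) and (13) the right-hand side tends to infinity. This contradicts Step 1. ∎

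*Proof of the first bound in (9).* Suppose that it fails. Choose $\gamma$ with $\underline h<k\gamma$ and $\gamma(1/\lambda+k/(2\Lambda))<1$. Choose $\delta$ so small that $\underline h<k(\gamma-2\delta)$ and (10) holds with $\alpha=k\gamma/2+\delta$. As sites, take the points of a cubic grid of spacing $e^{-\gamma T}$ in the ball of radius $\eta^2$. Their number $n$ is of order $e^{k(\gamma-2\delta)T}$.

For every $a>0$ there are arbitrarily large $T$ with $M(a^2,T)\le n/2$. This gives a sequence $(a,T)$ as above, together with $(a^2,T)$-sufficient kernels $\phi_1,\dots,\phi_M$, where $M\le n/2$.

Let $\mathsf Q$ be the orthogonal projection of $\mathbb R^n$ onto the null space of the $M\times n$ matrix $(\int\phi_l\,d\sigma_j)_{l,j}$. Its trace is at least $n/2$, so $\mathsf Q_{ii}\ge\frac12$ for some $i$. The $i$th column of $\mathsf Q$ has Euclidean norm at most one, and hence $\ell^1$ norm at most $\sqrt n$. Put $w_j=\eta\mathsf Q_{ji}/\sqrt n$. This defines a pattern with $|w_i|\ge\eta/(2\sqrt n)\ge e^{-\alpha T}$ for large $T$.

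The measure $\nu$ annihilates every kernel, so $\mu$ and $\tilde\mu$ have the same moments. Thus $W_1(\mu_t,\tilde\mu_t)\le a^2$ on $[0,T]$, which contradicts Lemma 15. ∎

*Proof of the second bound in (9).* The dimension of $\mathcal P_n$ is of order $n^d$. If the bound fails, there is therefore $\gamma'\in(0,\lambda)$ with the following property. For each $a>0$, the space $\mathcal P_n$ with $n=\lceil e^{\gamma'T}\rceil$ is $(a^2,T)$-sufficient for arbitrarily large $T$. Choose $\gamma\in(\gamma',\lambda)$, then a small $\delta$ such that (10) holds with $\alpha=2\delta$, and then a corresponding sequence $(a,T)$.

Let $Q=\lceil T^2\rceil$ and take the pattern

$$c_j=je^{-\gamma T}\mathbf e,\qquad w_j=\eta\,2^{-Q}(-1)^j\binom Qj,\qquad j=0,\dots,Q,$$

with $i=\lfloor Q/2\rfloor$. For large $T$ we have $|w_i|\ge\eta/(Q+1)\ge e^{-\alpha T}$.

Let $\psi\in\mathcal P_n$ with $|\psi|\le1$ on $K$. Near $0$, the $Q$th derivative of $u\mapsto\psi(\chi(u\mathbf e))$ is at most $(Cn)^Q$. On the sphere this is Bernstein's inequality for trigonometric polynomials. In the convex case the function is a polynomial bounded by one on a fixed interval around $0$. By Bernstein's growth estimate [18], it is bounded by $e^{CQ}$ on complex discs of radius $Q/n$ centered at real points near $0$, and Cauchy's estimate applies.

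Since $\nu$ is a combination of $Q$th differences with step $e^{-\gamma T}$,

$$\Big|\int\psi\,d\nu\Big|\le(Cne^{-\gamma T})^Q\le e^{-T^2}.$$

By the Hahn–Banach theorem there is a signed measure $\nu'$ on $K$ with $\|\nu'\|\le e^{-T^2}$ that agrees with $\nu$ on $\mathcal P_n$. The measures $\mu+\eta\nu'_-$ and $\tilde\mu+\eta\nu'_+$ then agree on $\mathcal P_n$, and in particular have the same mass. Normalizing them and using sufficiency and (2), we find

$$W_1(\mu_t,\tilde\mu_t)\le a^2+Ce^{CT-T^2}=o(a).$$

This contradicts Lemma 15. ∎

**Remark 2.** The distance $W_1$ enters Lemma 15 only in Step 1. For the Kuramoto model it is enough that the means of $\mu_t$ and $\tilde\mu_t$ differ by $o(a)$. Indeed, the first mean is $(1-2a)x_2+O(\eta)$, and the squared length of the second is $(1-2a)^2+a(1-a)|\tilde x_1+\tilde x_2|^2+O(\eta)$. Hence $\tilde x_1+\tilde x_2=o(1)$. The second mean is also $\tilde x_2+O(a)$, so $\tilde x_2=x_2+o(1)$.

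### C. Proof of Theorem 8

Let $\mu,\tilde\mu$ be probability measures and put $\nu=\tilde\mu-\mu$. For $\theta\in[0,1]$, let $\Phi^\theta_t$ be the flow generated by $\mu^\theta=\mu+\theta\nu$.

**Lemma 16.** *For every smooth 1-Lipschitz function $\psi$,*

$$\Big|\int\psi\,d(\tilde\mu_t-\mu_t)\Big|\le\sup_\theta\Big(\Big|\int\psi\circ\Phi_t^\theta\,d\nu\Big|+\int_0^te^{L_2(t-s)}F^\theta(s)\,ds\Big),$$

*where $F^\theta(s)=\sup_{x\in K}\big|\int g(x,\Phi^\theta_s(y))\,d\nu(y)\big|$.*

*Proof.* The map $\Phi^\theta_t$ solves an ordinary differential equation in $C(K;\mathbb R^D)$ that depends smoothly on $\theta$. Its derivative $\xi=\partial_\theta\Phi_t^\theta$ vanishes at $t=0$, and it is tangent in the case of the sphere. It solves the linearized equation of the group with source $\int g(\Phi^\theta_t(x),\Phi^\theta_t(y))\,d\nu(y)$.

Approximating the law of $(\Phi_t^\theta,\xi)$ under $\mu^\theta$ by empirical measures, we see from (3) that the linear part has logarithmic norm at most $L_2$ in $L^2(\mu^\theta)$. Hence $\|\xi\|_{L^2(\mu^\theta)}\le\int_0^te^{L_2(t-s)}F^\theta(s)\,ds$. Now differentiate $\int\psi\circ\Phi_t^\theta\,d\mu^\theta$ with respect to $\theta$. ∎

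When $K$ is an interval or the sphere, we may assume that $K\subset(-\pi,\pi)^D$, after rescaling the interval if necessary.

**Lemma 17.** *For every $M\ge1$ and every integer $R\ge2$ there are $M$ realizations of (7) with the following property. Suppose that a signed measure $\nu$ on $K$ with $\|\nu\|\le2$ annihilates them. Then every Lipschitz function $\psi\in W^{D,1}$ with compact support in $(-\pi,\pi)^D$ satisfies*

$$\Big|\int\psi\,d\nu\Big|\le C\Big(\frac{(\log R)^{3/2}}{\sqrt M}\|\psi\|_{W^{D,1}}+\frac{\operatorname{Lip}\psi}R\Big).$$

*Proof.* Write the samples of (7) as $\langle\Gamma_k,B(x)\rangle$, where $B(x)$ is the vector of weighted cosines and sines. Then $|B(x)|^2\le C\log R$ and $\operatorname{Lip}B\le CR$. Dudley's inequality [17, Thm. 8.1.3] gives $\mathbb E\sup_x|\langle\Gamma_1,B(x)\rangle|\le C\log R$. Apply Lemma 3 to the convex hull of $\pm B(K)$. For some realization of $\Gamma$, every $\nu$ as above satisfies $|\int B\,d\nu|\le CM^{-1/2}\log R$.

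Let $\psi_R$ be the periodic convolution of $\psi$ with a product of Jackson kernels of degree at most $R$ [18]. Then $\|\psi-\psi_R\|_\infty\le C\operatorname{Lip}\psi/R$. The kernel is a probability density, so

$$|\hat\psi_R(\omega)|\le|\hat\psi(\omega)|\le C(1+|\omega|)^{-D}\|\psi\|_{W^{D,1}}.$$

Thus $\psi_R=\langle c,B\rangle$ with $|c|\le C\sqrt{\log R}\,\|\psi\|_{W^{D,1}}$. The Cauchy–Schwarz inequality completes the proof. ∎

**Lemma 18.** *The following hold uniformly over initial distributions, over $t\geq0$, and over $\psi$ in a family of smooth functions that is bounded in every $C^j$.*

*(i) For every $j$, the function $\psi\circ\Phi_t$ is within $C_j\big((1+t)e^{L_1t}/n\big)^j$ of $\mathcal P_n$, uniformly on $K$.*

*(ii) If $K$ is an interval, or if the system is the Kuramoto model, then $\psi\circ\Phi_t|_K$ has an extension with compact support in $(-\pi,\pi)^D$, with $W^{D,1}$ norm at most $C(1+t)$ and Lipschitz constant at most $Ce^{L_1t}$.*

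*Proof.* For convex $K$, (i) follows from Lemma 12 with $\theta(t)=L_1t$ and Lemma 2. If $K$ is an interval, then $\Phi_t:K\to K$ is monotone, so the variation of $\psi\circ\Phi_t$ is bounded uniformly in $t$. A piecewise linear extension gives (ii).

For the Kuramoto model, which has $L_1\ge1$, we use the Möbius representation in [7, Secs. II–III]. On the sphere,

$$\Phi_t(x)=O\Big(\frac{(1-|w|^2)(x-w)}{|x-w|^2}-w\Big),$$

where $O(t)$ is orthogonal, $w(0)=0$ and $|\dot w|\le\frac12(1-|w|^2)$. Hence $\varrho:=1-|w|\ge1-\tanh(t/2)\ge e^{-t}$.

Write $w=|w|z$ with $|z|=1$. On the sphere, $|x-w|^2=\varrho^2+|w||x-z|^2$. Therefore $\Phi_t$ is the restriction of

$$x\mapsto O\Big((1+|w|)\frac{y+z}{1+|w||y|^2}-w\Big),\qquad y=\frac{x-z}\varrho .$$

On the cube $[-\pi,\pi]^D$, the derivatives of order $j\ge0$ of this map are at most $C_j(\varrho+|x-z|)^{-j}$. These bounds are preserved by composition with $\psi$ and by multiplication with a fixed cutoff. Integrating them for $j\le D$ gives (ii), and Lemma 2 on the cube gives (i). ∎

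*Proof of Theorem 8.* Fix $\varepsilon>0$. Up to an additive constant, every 1-Lipschitz function on $K$ is within $\varepsilon/4$ of a smooth 1-Lipschitz function from a family that is bounded in every $C^j$. Add to this family the components of $g(x,\cdot)$ for $x\in K$. Let $\mathcal E(t)$ be the supremum of $|\int\psi\circ\Phi_t^\theta\,d\nu|$ over this family and over $\theta$. By Lemma 16, the kernels are sufficient for large $T$ provided that

$$\sup_{t\le T}\mathcal E(t)+\int_0^Te^{L_2(T-t)}\mathcal E(t)\,dt\to0\qquad(T\to\infty),\tag{18}$$

uniformly over all pairs $\mu,\tilde\mu$ with equal moments. Put $n=\lceil e^{\beta T}\rceil$.

First let $\beta>L_1$ and use the kernels $\mathcal P_n$. Lemma 18(i) with a large $j$ gives $\mathcal E\le e^{-2L_2T}$ on $[0,T]$ for large $T$. So (18) holds, and $\overline h_{\rm pol}\le dL_1$.

For (6), choose $0<\beta'<\beta<L_1$ with

$$\frac{\beta'}{L_1}+\frac{d\beta}{2L_2}>1.\tag{19}$$

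Use $\mathcal P_n$ together with $n^d$ kernels from Lemma 17, where $R=\lceil n^de^{L_1T}\rceil$. For large $T$, Lemma 18(i) gives $\mathcal E(t)\le e^{-2L_2T}$ when $t\le\beta'T/L_1$. Lemmas 17 and 18(ii) give $\mathcal E(t)\le CT^{5/2}n^{-d/2}$ for all $t\le T$. The expression in (18) is therefore at most

$$o(1)+CT^{7/2}\exp\Big(L_2T\Big(1-\frac{\beta'}{L_1}-\frac{d\beta}{2L_2}\Big)\Big),$$

which tends to zero by (19). The number of kernels is $O(n^d)$, so $\overline h\le d\beta$. Letting $\beta$ decrease to $(1/L_1+d/(2L_2))^{-1}$ proves (6). ∎
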